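# What Can Subsequence Time-Series Clustering Produce Besides Sine Waves?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster centers of subsequence time-series clustering are widely believed to be forced into sine waves. We determine which shapes they can take, for unnormalized sliding windows with a periodic boundary. Any $k-1$ shapes occur, to any accuracy, among the globally optimal $k$-means centers of some time series. This remains true when the autocorrelations within the window must be arbitrarily close to those of a given series. What the sliding window limits is the fraction of the variance that a shape can explain. For a shape that needs $N$ harmonics of the window, the largest possible fraction is of order $1/N$, up to factors depending only on $k$ and the accuracy, and up to a constant-factor change in the accuracy.

## 1 Introduction

Subsequence time-series clustering (STSC) cuts a time series into overlapping windows, groups them by $k$-means, and reports the cluster centers as patterns. Keogh and Lin [8] found that the centers look like sine waves for a wide range of inputs. They also proved a hidden constraint: a weighted mean of the centers must be flat.

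Idé [6] traced this *sinusoid effect* to the translational symmetry of a density matrix. He argued that it is an artifact of the sliding window, hardly avoidable as long as centers are averages. His derivation replaces $k$-means by an eigenproblem. For windows shorter than the series, it also neglects off-diagonal terms and assumes a dominant frequency. Fujimaki et al. [3] gave another analysis in the frequency domain. Alexeev et al. [1] proved the effect for spectral clustering with $k=3$, when the input is a sine wave plus sufficiently weak noise.

These works leave open what the sliding window imposes on the output *whatever the input is*. We address this question from both sides, without relaxing the $k$-means objective.

- **A center that explains much variance is close to a sum of few sine waves.** In every clustering of every series, a center explaining a fraction $\beta$ of the variance is within relative error $\epsilon$ of a combination of at most $15/(\epsilon^2\beta)$ harmonics (Theorem 1).
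- **For $k=2$, the Keogh–Lin constraint is the only one.** Every pair obeying it is a limit of optimal center pairs. For larger $k$ and positive weights, the same holds after shifting each center vertically (Theorem 2).
- **No shape is excluded.** The shapes, though not the amplitudes, of $k-1$ optimal centers can be prescribed to any accuracy. So can the density matrix, at the same time (Theorem 3).
- **The first bound is sharp for every shape,** up to constants independent of the window size and a constant-factor change in $\epsilon$ (Theorem 4).

To my knowledge, no earlier work characterizes the possible outputs of STSC. The closest results to Theorem 1 approximate Toeplitz matrices by sinusoids with freely chosen frequencies [2, 7]. To match our constructions we need the fixed harmonics of the window, with no logarithmic loss.

Section 2 formulates the problem, and Section 3 collects tools. Section 4 derives the bound valid for all inputs. Section 5 shows how to single out one optimum among many, and Section 6 uses this to prescribe shapes. Section 7 works out examples, and Section 8 concludes. Each result is stated at the end of the derivation that proves it.

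## 2 Shape and Share of a Cluster Center

Fix a window size $w\ge2$ and a number of clusters $k\ge 2$. A time series is a real sequence $\Gamma=(x_1,\dots,x_n)$ with $n\ge w$. As in [6], we impose the periodic boundary condition and use the $n$ subsequences $\boldsymbol s_p=(x_p,\dots,x_{p+w-1})^{\mathrm T}$, without normalizing them individually. A vector is *flat* if it is a multiple of $\boldsymbol 1=(1,\dots,1)^{\mathrm T}$. The mean subsequence is $\bar x\boldsymbol 1$, where $\bar x$ is the mean of $\Gamma$.

For nonconstant $\Gamma$, the total variance and the *density matrix* are

$$V=\frac1n\sum_p\|\boldsymbol s_p-\bar x\boldsymbol 1\|^2,\qquad \hat\rho=\frac1{nV}\sum_p(\boldsymbol s_p-\bar x\boldsymbol 1)(\boldsymbol s_p-\bar x\boldsymbol 1)^{\mathrm T}.$$

This is the matrix of [6], centered and scaled to trace one.

A *clustering* is any partition of $\{1,\dots,n\}$ into nonempty sets $\mathcal C_1,\dots,\mathcal C_k$. Cluster $j$ has weight $\alpha_j=|\mathcal C_j|/n$, and its center $\boldsymbol m^{(j)}$ is the mean of its subsequences. A clustering is *optimal* if it globally minimizes

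$$E=\frac1n\sum_j\sum_{p\in\mathcal C_j}\|\boldsymbol s_p-\boldsymbol m^{(j)}\|^2 .$$

We describe a center by its *share* $\beta_j$ and, when $\beta_j>0$, its *shape* $\boldsymbol u^{(j)}$:

$$\beta_j=\frac{\alpha_j\|\boldsymbol m^{(j)}-\bar x\boldsymbol 1\|^2}{V},\qquad \boldsymbol u^{(j)}=\frac{\boldsymbol m^{(j)}-\bar x\boldsymbol 1}{\|\boldsymbol m^{(j)}-\bar x\boldsymbol 1\|}.$$

The shares add up to $1-E/V$, the fraction of the variance explained by the clustering. Two restrictions follow at once from translational symmetry.

**Observation 1** (Keogh and Lin [8]) *The weighted mean $\sum_j\alpha_j\boldsymbol m^{(j)}=\bar x\boldsymbol 1$ is flat.*

**Observation 2** *The matrix $\hat\rho$ is symmetric and Toeplitz, so it commutes with time reversal. An eigenvector with a simple eigenvalue is therefore symmetric or antisymmetric.*

By Observation 2, no input can make a lopsided pattern the unique top eigenvector. One might expect $k$-means to obey a similar restriction. We will see that it does not.

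Call a $k$-tuple of vectors *attainable* if, for every $\epsilon>0$, some series has the centers of *all* its optimal clusterings within $\epsilon$ of that tuple, up to relabeling. The attainable tuples form a closed set. This set is invariant under scaling and under adding a common flat vector.

## 3 Preliminaries

### 3.1 Harmonics of the window

Put $l_0=(w+1)/2$ and $\theta_q=2\pi q/w$. For $q=0,\dots,w-1$, the *harmonic* $\boldsymbol f_q$ has entries $w^{-1/2}\mathrm e^{\mathrm i\theta_q(l-l_0)}$, $l=1,\dots,w$. The harmonics form an orthonormal basis.

A set $S$ of harmonics is always taken to be symmetric under $q\mapsto-q$ modulo $w$, so a real sine wave usually counts twice. The real vectors in its span form a space $W_S$ of dimension $|S|$, invariant under cyclic shifts. We write $\Pi_S$ for the orthogonal projection onto it, and $\Pi_S^\perp=I-\Pi_S$. For a unit vector $\boldsymbol v$, the number of harmonics needed at accuracy $\epsilon$ is

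$$N_\epsilon(\boldsymbol v)=\min\{|S|:\ \|\Pi_S^\perp\boldsymbol v\|\le\epsilon\}.$$

### 3.2 Window laws

Let $\mu_\Gamma$ be the empirical distribution of the subsequences of $\Gamma$. Convergence of distributions will mean weak convergence together with convergence of second moments. Let $\mathcal S$ be the closure of the set of all $\mu_\Gamma$. We call its members *window laws*.

The set $\mathcal S$ is invariant under dilations and flat translations. It is also convex. Indeed, repeat two series many times in any desired proportion, and concatenate them. At most $2(w-1)$ subsequences straddle a junction, and their norms stay bounded.

A *word* is a series $X\in\mathbb R^{2w}$. If $P$ is any distribution of words with finite second moment, then

$$\mu_P=\int\mu_X\,\mathrm dP(X)\in\mathcal S,$$

by convexity and approximation of $P$ by finitely supported distributions. No symmetry is required of $P$.

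### 3.3 $k$-means for window laws

For a finite set $\mathcal M\subset\mathbb R^w$ and a finite measure $\mu$, define

$$G_{\mathcal M}(\boldsymbol y)=\max_{\boldsymbol m\in\mathcal M}\big(2\langle m|y\rangle-\|\boldsymbol m\|^2\big)=\|\boldsymbol y\|^2-\min_{\boldsymbol m\in\mathcal M}\|\boldsymbol y-\boldsymbol m\|^2,\qquad J_\mu(\mathcal M)=\int G_{\mathcal M}\,\mathrm d\mu .$$

An *optimal set* maximizes the *gain* $J_\mu$ among sets of at most $k$ points. Equivalently, it consists of the means of a partition maximizing $\sum_j\alpha_j\|\boldsymbol m^{(j)}\|^2$. When $k=2$ and $\mu$ is a distribution with mean zero, a partition $(A,A^c)$ has the value

$$\frac{\|\int_A\boldsymbol y\,\mathrm d\mu\|^2}{\mu(A)(1-\mu(A))}.\tag{1}$$

We use the following standard results ([5, Section 4]; see also [11]).

**Stability.** *Let a distribution $\mu$ have finite second moment and at least $k$ support points. Its optimal sets form a nonempty compact family of $k$-point sets. For each of them, the Voronoi cells have positive mass and null boundaries, and each point is the mean of its cell. If $\mu_i\to\mu$, every sequence of optimal sets of the $\mu_i$ has a subsequence converging to an optimal set of $\mu$.*

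The weights also converge along this subsequence, because the boundaries are null. Now consider finitely many strict inequalities, continuous in the centers, weights, mean and covariance. If they hold for all optimal sets of such a $\mu\in\mathcal S$, then they hold for all optimal clusterings of some finite series. It therefore suffices to construct window laws.

## 4 The Restriction Imposed by the Sliding Window

### 4.1 Exact matrix elements of $\hat\rho$

Let $\sigma_a\ge0$ be the power of the centered series at frequency $\omega_a=2\pi a/n$, scaled so that $\sum_a\sigma_a=1$. Let $\boldsymbol z_a$ have entries $\mathrm e^{\mathrm i\omega_a(l-l_0)}$. Fourier inversion of the autocovariance gives $\hat\rho=w^{-1}\sum_a\sigma_a\boldsymbol z_a\boldsymbol z_a^*$.

If $\omega_a$ equals some $\theta_q$, then $\boldsymbol z_a=\sqrt w\boldsymbol f_q$, and this term is diagonal in the Fourier basis. Let $\sum'$ run over the remaining $a$. For these, put

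$$A_{aq}=\frac{\omega_a-\theta_q}2,\qquad c_a=\frac{\sigma_a}{w}\sin^2\frac{w\omega_a}2,\qquad b_q={\sum_a}'c_a\cot A_{aq}.$$

A geometric sum gives $\langle f_q|z_a\rangle=(-1)^qw^{-1/2}\sin(w\omega_a/2)/\sin A_{aq}$. Thus the diagonal elements $d_q=\langle f_q|\hat\rho|f_q\rangle$ satisfy

$$d_q\ge\frac1w{\sum_a}'\frac{c_a}{\sin^2A_{aq}},\qquad\sum_qd_q=1.\tag{2}$$

For $q\ne q'$, the identity $\cot A-\cot A'=\sin(A'-A)/(\sin A\sin A')$ yields

$$\langle f_q|\hat\rho|f_{q'}\rangle=(b_q-b_{q'})K_{qq'},\qquad K_{qq'}=\frac{(-1)^{q-q'}}{w\sin(\pi(q-q')/w)}.\tag{3}$$

These are the off-diagonal terms neglected in Eq. (17) of [6]. Their form is an instance of the Cauchy-like structure of Toeplitz matrices [4].

Set $K_{qq}=0$. By differentiating $\sum_l\mathrm e^{-\mathrm i\theta(l-l_0)}=\sin(w\theta/2)/\sin(\theta/2)$, we see that $(\mathrm iw/2)K$ represents the operator $\mathrm{diag}(l-l_0)$ in the Fourier basis. Hence $\|K\|<1$.

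### 4.2 Counting the exceptional harmonics

We show that few of the $b_q$ can be large. The argument is a discrete version of the usual proof of Kolmogorov's weak-type inequality [9]. On the unit disk, define

$$F(z)={\sum_a}'c_a\frac{\mathrm e^{\mathrm i\omega_a}+z}{\mathrm e^{\mathrm i\omega_a}-z}.$$

Then $\operatorname{Re}F\ge0$ and $0\le F(0)\le1/w$. Put $r=\mathrm e^{-2/w}$, $\delta=(1-r)/(2\sqrt r)=\sinh(1/w)$, and $F_q=F(r\mathrm e^{\mathrm i\theta_q})$. Direct calculation gives

$$\operatorname{Im}F_q=-{\sum_a}'c_a\cot A_{aq}\,\frac{\sin^2A_{aq}}{\sin^2A_{aq}+\delta^2}.$$

We have $\sin^2A+\delta^2\ge2\delta|\sin A|$, and $w\delta<1.05$ for $w\ge2$. Together with Eq. (2), these imply

$$|b_q+\operatorname{Im}F_q|\le\frac\delta2{\sum_a}'\frac{c_a}{\sin^2A_{aq}}\le0.53\,d_q.\tag{4}$$

For $\lambda>0$, the function $H=\operatorname{Re}\,[F/(F+\lambda)]$ is harmonic and nonnegative. It is at least $1/2$ wherever $|F|\ge\lambda$, and $H(0)\le1/(w\lambda)$. The sum $\sum_qH(\mathrm e^{\mathrm i\theta_q}z)$ is a nonnegative harmonic function of $z^w$. Harnack's inequality at $z^w=\mathrm e^{-2}$ therefore gives

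$$\#\{q:|F_q|\ge\lambda\}\le2\sum_qH(r\mathrm e^{\mathrm i\theta_q})\le2\,\frac{1+\mathrm e^{-2}}{1-\mathrm e^{-2}}\,wH(0)<\frac{2.63}\lambda .$$

Let $S$ consist of those $q$ for which $d_q\ge\lambda$ or $|F_q|\ge\lambda$. It is symmetric because the series is real, and $|S|\le3.63/\lambda$. Outside $S$, Eq. (4) gives $|b_q|\le1.53\lambda$.

By Eq. (3), the block of $\hat\rho$ outside $S$ is $\mathrm{diag}(d_q)$ plus the commutator of $\mathrm{diag}(b_q)$ with the corresponding block of $K$. Its norm is at most $\lambda+2(1.53\lambda)=4.06\lambda$. Taking $\lambda=3.63/N$, we obtain

$$|S|\le N,\qquad\|\Pi_S^\perp\hat\rho\,\Pi_S^\perp\|\le15/N.\tag{5}$$

### 4.3 From $\hat\rho$ to the cluster centers

For any clustering, let $B=\sum_j\beta_j\boldsymbol u^{(j)}\boldsymbol u^{(j)\mathrm T}$, omitting terms with $\beta_j=0$. The difference $\hat\rho-B$ is the within-cluster covariance divided by $V$, so it is positive semidefinite. By Eq. (5), $\Pi_S^\perp B\,\Pi_S^\perp$ has norm at most $15/N$. By Observation 1, its rank is at most $k-1$. Bounding each of its summands and its trace proves our first theorem.

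**Theorem 1** *For every nonconstant series and every real $N>0$, there is a set $S$ of at most $N$ harmonics such that every clustering satisfies*

$$\beta_j\|\Pi_S^\perp\boldsymbol u^{(j)}\|^2\le\frac{15}N\quad\text{for each }j,\qquad\sum_j\beta_j\|\Pi_S^\perp\boldsymbol u^{(j)}\|^2\le\frac{15(k-1)}N .$$

*In particular, $N_\epsilon(\boldsymbol u^{(j)})\le15/(\epsilon^2\beta_j)$ whenever $\epsilon>0$ and $\beta_j>0$.*

Optimality was not used. The theorem holds for any distance and any algorithm, provided that the reported centers are cluster means.

## 5 Selecting One Optimum out of Many

For Gaussian white noise, all rotations of an optimal set are tied. We want to break the tie in favor of any chosen rotation. The difficulty is that the perturbed distribution must still come from a sliding window. For the top eigenvector, Observation 2 shows that this is impossible in general. For $k$-means, it is made possible by the kinks of $G_{\mathcal M}$.

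### 5.1 Breaking ties

Call $\mathcal M$ *generic* if each difference of two of its points has nonzero first and last entries. For a word $X$, put

$$\bar G_{\mathcal M}(X)=\frac1{2w}\sum_{p=1}^{2w}G_{\mathcal M}(\boldsymbol s_p(X)),\qquad\text{so that}\qquad J_{\mu_P}(\mathcal M)=\int\bar G_{\mathcal M}\,\mathrm dP .$$

Let $\gamma$ be a nondegenerate Gaussian distribution of words. Let $\mathcal K$ be a compact family of $k$-point sets whose Voronoi partitions are all different. Fix a generic $\mathcal M\in\mathcal K$ and an open neighborhood $U$ of it. We claim that there is a bounded function $g$ with $\int g\,\mathrm d\gamma=0$ such that

$$L(\mathcal M)>L(\mathcal M')\ \text{ for all }\mathcal M'\in\mathcal K\setminus U,\qquad\text{where }L(\mathcal M')=\int\bar G_{\mathcal M'}\,g\,\mathrm d\gamma.\tag{6}$$

We use a separation argument familiar from Choquet theory [10]. We may assume that $\mathcal K\setminus U$ is nonempty. The map $\mathcal M'\mapsto\bar G_{\mathcal M'}$ is continuous into $L^1(\gamma)$. Hence the mixtures $\int\bar G_{\mathcal M'}\,\mathrm d\zeta(\mathcal M')$, with $\zeta$ a probability measure on $\mathcal K\setminus U$, form a compact convex set. Adding all constant functions gives a closed convex set. If $\bar G_{\mathcal M}$ lies outside it, the Hahn–Banach theorem supplies $g$. Otherwise, for some $\zeta$,

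$$\bar G_{\mathcal M}=\int\bar G_{\mathcal M'}\,\mathrm d\zeta(\mathcal M')+\text{const},\tag{7}$$

and this holds everywhere by continuity. We show that Eq. (7) is impossible.

Take $\mathcal M'$ in the support of $\zeta$, and consider a ball on which $\bar G_{\mathcal M}$ is affine. For words $X,Y$ in this ball, the quantity

$$\bar G_{\mathcal M'}(X)+\bar G_{\mathcal M'}(Y)-2\bar G_{\mathcal M'}\big(\tfrac{X+Y}2\big)$$

is nonnegative by convexity. As a function of $\mathcal M'$ it is continuous and has $\zeta$-mean zero, so it vanishes on the support. Thus $\bar G_{\mathcal M'}$ is affine on the ball. So is each of its convex summands, and in particular $G_{\mathcal M'}(\boldsymbol s_1(X))$.

Suppose that the interior of some cell of $\mathcal M$ is not contained in a single cell of $\mathcal M'$. It then contains a nonempty relatively open piece $O$ of a facet between two cells of $\mathcal M'$. The words with $\boldsymbol s_1(X)\in O$ form a relatively open subset of a hyperplane in $\mathbb R^{2w}$. The normal of this hyperplane is supported on positions $1,\dots,w$.

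For $p\ne1$, the kinks of $G_{\mathcal M}(\boldsymbol s_p(X))$ lie on finitely many hyperplanes. Window $p$ has an endpoint outside positions $1,\dots,w$. By genericity, the normals of these hyperplanes are nonzero at that endpoint, so all of them differ from the previous hyperplane. Some word with $\boldsymbol s_1(X)\in O$ therefore avoids them all. Near this word, $\bar G_{\mathcal M}$ is affine but $G_{\mathcal M'}(\boldsymbol s_1(X))$ is not, which is a contradiction.

Thus each cell of $\mathcal M$ lies in a cell of $\mathcal M'$. Both partitions have $k$ cells with nonempty interior, so they coincide. Then $\mathcal M'=\mathcal M\in U$, contrary to the choice of $\mathcal M'$. This proves Eq. (6).

Now let $P$ be a distribution of words with finite second moment, such that $P\ge c\gamma$ for some $c>0$. For small $t>0$,

$$P_t=P+t\,g\gamma$$

is a distribution with $P_t\ge c\gamma/2$. Its gain is $J_{\mu_P}+tL$.

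Let $\mathcal K$ be the family of optimal sets of $\mu_P$. They have different partitions, because each consists of the means of its cells. If $\mathcal M_t$ is optimal for $\mu_{P_t}$, comparison with $\mathcal M$ gives $L(\mathcal M_t)\ge L(\mathcal M)$. By stability, every sequence of such sets with $t\to0$ has a subsequence converging to a member of $\mathcal K$. By Eq. (6), the limit lies in $U$. Hence all optimal sets of $\mu_{P_t}$ lie in $U$ for small $t$.

We also need the variant with two centers, one of them fixed at the origin:

$$\psi_\mu(\boldsymbol a)=J_\mu(\{\boldsymbol 0,\boldsymbol a\})=\int\big(2\langle a|y\rangle-\|\boldsymbol a\|^2\big)_+\,\mathrm d\mu .$$

The integrand lies between $0$ and $\|\boldsymbol y\|^2$. Hence $\psi_{\mu_P}$ is continuous and vanishes at $\boldsymbol 0$ and at infinity, and $\psi_{\mu_{P_t}}\to\psi_{\mu_P}$ uniformly. The maximum is positive, so the maximizers form a compact set avoiding $\boldsymbol 0$. Different pairs $\{\boldsymbol 0,\boldsymbol a\}$ have different bisectors. The same argument therefore applies, with $\mathcal K$ the family of maximizing pairs. We have proved the following.

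**Lemma 1** *Let a distribution $P$ of words have finite second moment and dominate a positive multiple of a nondegenerate Gaussian.*

*(a) Let $\mathcal M$ be a generic optimal set of $\mu_P$, and $U$ a neighborhood of it. There are window laws arbitrarily close to $\mu_P$ whose optimal sets all lie in $U$. In particular, $\mathcal M$ is attainable.*

*(b) Let $\boldsymbol a$ maximize $\psi_{\mu_P}$ and have nonzero first and last entries, and let $U$ be a neighborhood of it. There are window laws $\mu$ of full support for which all maximizers of $\psi_\mu$ lie in $U$, with $\mu$ and $\max\psi_\mu$ arbitrarily close to $\mu_P$ and $\max\psi_{\mu_P}$.*

### 5.2 The $k=2$ case

By Observation 1 and passage to the limit, the segment joining an attainable pair contains a flat vector. Conversely, after relabeling, any pair with this property has the form

$$\big(b\boldsymbol 1+(1-\alpha)\boldsymbol d,\ \ b\boldsymbol 1-\alpha\boldsymbol d\big),\qquad0\le\alpha\le\tfrac12 .$$

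By closedness and invariance, it suffices to attain a positive multiple of this pair when $b=0$, $\alpha>0$, and $\boldsymbol d$ has nonzero first and last entries.

Take $P=(1-r)\delta_{\boldsymbol 0}+r\,\mathcal N(\boldsymbol 0,I_{2w})$ with $0<r\le1$. Then $\mu_P=(1-r)\delta_{\boldsymbol 0}+r\,\mathcal N(\boldsymbol 0,I_w)$ has mean zero and is rotation invariant. By Lemma 1(a), we only need to choose $r$ so that an optimal partition has a cell of weight $\alpha$.

Let $Z$ be standard normal, with density $\varphi$. In an optimal partition, the cell not containing the origin is a half-space $\{\langle u|y\rangle>t\}$, with $\|\boldsymbol u\|=1$ and $t\ge0$. Put $a=\Pr(Z>t)\in(0,\frac12]$ and $h(a)=\varphi(t)^2/a$. The cell has weight $ra$, and Eq. (1) equals

$$\frac{r\,h(a)}{1-ra}.\tag{8}$$

With $m=\varphi(t)/a$, differentiation gives

$$h'(a)=2tm-m^2,\qquad\frac{\mathrm d}{\mathrm dt}h'(a)=2m\big(1-(m-t)^2\big)>0 .$$

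The inequality holds because $0<m-t=\mathbb E[Z-t\mid Z>t]\le\sqrt{2/\pi}$. Since $a$ decreases with $t$, the function $h$ is strictly concave. Also $h(0+)=0$, $h(\frac12)=1/\pi$ and $h'(\frac12)=-2/\pi$. So $h$ has its maximum at some $a_0\in(0,\frac12)$.

For $a\in(a_0,\frac12]$, the tangent to $h$ at $a$ is a positive multiple of the function $a'\mapsto1-r(a)a'$, where

$$r(a)=\frac{-h'(a)}{h(a)-ah'(a)}.$$

This increases from $0$ to $1$, since $(1/r)'=hh''/h'^2<0$. A concave function lies below its tangents, so $a$ maximizes Eq. (8) when $r=r(a)$. By continuity, the weight $r(a)a$ takes every value in $(0,\frac12]$, as required.

### 5.3 General $k$

**Rotations.** Take $P=\mathcal N(\boldsymbol 0,I_{2w})$. Every rotation of an optimal set of $\mu_P=\mathcal N(\boldsymbol 0,I_w)$ is optimal, and the generic rotations are dense. By Lemma 1(a) and closedness, all rotations are attainable.

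**Vertical shifts.** Suppose that $\sum_j\alpha_j\boldsymbol v_j$ is flat, with positive weights summing to one. Let $\Pi$ be the projection orthogonal to $\boldsymbol 1$. After shifting each vector vertically, we may assume $\boldsymbol v_j=\Pi\boldsymbol v_j$, so that $\sum_j\alpha_j\boldsymbol v_j=\boldsymbol 0$. Put $\boldsymbol t_j=-\sum_{i\le j}\alpha_i\boldsymbol v_i$, so that $\boldsymbol t_0=\boldsymbol t_k=\boldsymbol 0$. For $1\le j<k$, form the word

$$X_j=\Big(\boldsymbol t_j+\big(j+\tfrac12+\tfrac1{4w}\big)\boldsymbol 1,\ \ \boldsymbol t_j+\big(j+\tfrac1{4w}\big)\boldsymbol 1\Big).$$

Let $D_j$ be the open Voronoi cell of $j\boldsymbol 1$ in the set $\{j\boldsymbol 1:1\le j\le k\}$. The first subsequence of $X_j$ has average entry $j+\frac12+\frac1{4w}$, so it lies in $D_{j+1}$. Its projection under $\Pi$ is $\boldsymbol t_j$. The other subsequences have average entry in $[j,j+\frac12)$, so they lie in $D_j$. Their projections sum to $-\boldsymbol t_j$, because the sum of all subsequences is flat.

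Let $\nu$ be the counting measure of the subsequences of all the $X_j$. Then $\int_{D_j}\Pi\boldsymbol y\,\mathrm d\nu=\boldsymbol t_{j-1}-\boldsymbol t_j=\alpha_j\boldsymbol v_j$. For small $\eta>0$,

$$\eta\nu+\sum_j\big(\alpha_j-\eta\nu(D_j)\big)\delta_{j\boldsymbol 1}$$

is a window law with a fixed finite support. As $\eta\to0$, its optimal sets tend to $\{j\boldsymbol 1\}$ by stability. For small $\eta$, they therefore divide the support exactly as the $D_j$ do. The optimal set is then unique, and $\Pi\boldsymbol m^{(j)}=\eta\boldsymbol v_j$. Dilation by $1/\eta$ gives centers of the form $\boldsymbol v_j+b_j\boldsymbol 1$.

**The shifts cannot be omitted.** Suppose that $(\boldsymbol v,\boldsymbol v,-\boldsymbol v)$ is attainable and $\boldsymbol v$ is not flat. Along the approximating series, Observation 1 forces $\alpha_3\to\frac12$. Merging the first two clusters raises $E$ by $o(1)$. By optimality, splitting either of the two resulting clusters lowers $E$ by only $o(1)$.

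Let $\Delta$ be the deviation of one coordinate from its mean in such a cluster. Splitting by the sign of $\Delta$ lowers $E$ by at least the cluster weight times $(\mathbb E|\Delta|)^2$. Hence $\mathbb E|\Delta|\to0$, and the window laws converge weakly to $\frac12(\delta_{\boldsymbol v}+\delta_{-\boldsymbol v})$. In a window law, the first $w-1$ and the last $w-1$ coordinates have the same distribution. This forces $v_{l+1}=-v_l$ for all $l$.

The next theorem collects the results of Sections 5.2 and 5.3.

**Theorem 2** *(a) A pair of vectors is attainable if and only if the segment joining them contains a flat vector.*

*(b) Every rotation of an optimal $k$-point set of $\mathcal N(\boldsymbol 0,I_w)$ is attainable.*

*(c) If a weighted mean of $\boldsymbol v_1,\dots,\boldsymbol v_k$ with positive weights is flat, then $(\boldsymbol v_j+b_j\boldsymbol 1)_{j\le k}$ is attainable for some constants $b_j$. For $k=3$, the constants cannot always be taken to be zero.*

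## 6 Prescribing Shapes with Large Shares

The shifts in Theorem 2(c) may be much larger than the patterns. We now prescribe the shapes themselves, with shares of the order allowed by Theorem 1.

### 6.1 One shape

Let $\boldsymbol v\in W_S$ be a unit vector, and let $0<\epsilon<1$. For $0<\delta<1$, draw $\boldsymbol\xi\sim\mathcal N(\boldsymbol 0,(1-\delta)\Pi_S)$, and add independent Gaussian white noise of variance $\delta$ to the word $(\boldsymbol\xi,\boldsymbol\xi)$. The resulting distribution $P$ is a nondegenerate Gaussian. Since cyclic shifts preserve $W_S$,

$$\mu_P=\mathcal N(\boldsymbol 0,\ \Pi_S+\delta\Pi_S^\perp).$$

Let $\tau^2$ be its variance along a unit vector $\boldsymbol u$. Then $\tau\le1$, with equality on $W_S$. For $t\ge0$,

$$\psi_{\mu_P}(t\tau\boldsymbol u)=\tau^2\,\mathbb E(2tZ-t^2)_+ .$$

The maximum of $\psi_{\mu_P}$ is therefore $\kappa=\max_t\mathbb E(2tZ-t^2)_+$, and it is reached in every direction of $W_S$. Integrating $2tZ-t^2$ over $Z>0.6$ and optimizing in $t$ gives

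$$\kappa\ge\varphi(0.6)^2/\Pr(Z>0.6)>0.404 .$$

Vectors with nonzero first and last entries are dense in $W_S$, again by invariance under cyclic shifts. Apply Lemma 1(b) in such a direction close to $\boldsymbol v$, and divide the resulting law $\mu$ by $\max\psi_\mu$. The second moment of $\mu_P$ tends to $|S|$ as $\delta\to0$. For small $\delta$ we thus obtain a positive multiple $\nu$ of a window law, with full support, such that

$$\max\psi_\nu=1,\qquad\int\|\boldsymbol y\|^2\,\mathrm d\nu<2.5\,|S|,\qquad\Big\|\frac{\boldsymbol a}{\|\boldsymbol a\|}-\boldsymbol v\Big\|<\epsilon\ \text{ for every maximizer }\boldsymbol a.\tag{9}$$

### 6.2 Several shapes on separate scales

Given unit vectors $\boldsymbol v_j\in W_{S_j}$ for $j<k$, choose $\nu_1,\dots,\nu_{k-1}$ as in Eq. (9). We also allow finitely many further measures $\nu_i$, $i\ge k$. Each must be a positive multiple of a window law, with $\max\psi_{\nu_i}<1$.

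For small $\eta>0$, dilate each $\nu_i$ by $\eta^{-i}$ and multiply its mass by $\eta^{2i}$. Add these measures and put the remaining mass at the origin. This gives a window law $\mu_\eta$. Its mean tends to zero as $\eta\to0$. Its second-moment matrix $\sum_i\int\boldsymbol y\boldsymbol y^{\mathrm T}\mathrm d\nu_i$ does not depend on $\eta$, and we call its trace $T$. Its gain is

$$J_{\mu_\eta}(\mathcal M)=-(1-o(1))\min_{\boldsymbol m\in\mathcal M}\|\boldsymbol m\|^2+\sum_iJ_{\nu_i}(\eta^i\mathcal M).\tag{10}$$

The optimal gain is at least $k-1$. To see this, take the origin together with one maximizer of each $\psi_{\nu_j}$, $j<k$, dilated by $\eta^{-j}$.

Now take any sequence $\eta\to0$ and any optimal sets $\mathcal M_\eta$. The sum in Eq. (10) is at most $T$, so the shortest center stays bounded. Pass to a subsequence along which each $\eta^i\boldsymbol m^{(j)}$ either converges or tends to infinity. Let $\mathcal A_i$ list the finite nonzero limits at scale $i$, with multiplicity. Each center contributes to at most one list, and the shortest contributes to none. Hence $\sum_i|\mathcal A_i|\le k-1$.

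The functions $G_{\eta^i\mathcal M_\eta}$ are bounded above by $\|\boldsymbol y\|^2$ and converge pointwise to $G_{\{\boldsymbol 0\}\cup\mathcal A_i}$. Fatou's lemma and Eq. (10) give

$$k-1\le\sum_iJ_{\nu_i}(\{\boldsymbol 0\}\cup\mathcal A_i)\le\sum_i\sum_{\boldsymbol a\in\mathcal A_i}\psi_{\nu_i}(\boldsymbol a)\le k-1.\tag{11}$$

Equality holds throughout. So there are exactly $k-1$ limits, and each maximizes its $\psi_{\nu_i}$, with $i<k$.

Two limits cannot belong to the same list. By Eq. (9) and $\epsilon<1$, their directions would not be opposite. Their half-spaces $H(\boldsymbol a)=\{2\langle a|y\rangle>\|\boldsymbol a\|^2\}$ would then overlap in a nonempty open set. Since $\nu_i$ has full support, the middle inequality of Eq. (11) would be strict.

After relabeling, we therefore have $\eta^j\boldsymbol m^{(j)}\to\boldsymbol a_j$ for each $j<k$, where $\boldsymbol a_j$ maximizes $\psi_{\nu_j}$. By Eq. (9), eventually $\|\boldsymbol u^{(j)}-\boldsymbol v_j\|<\epsilon$.

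It remains to bound the shares. The quadratic function

$$\boldsymbol a\mapsto\int_{H(\boldsymbol a_j)}\big(2\langle a|y\rangle-\|\boldsymbol a\|^2\big)\,\mathrm d\nu_j$$

lies below $\psi_{\nu_j}$ and agrees with it at $\boldsymbol a_j$. So it is maximized at $\boldsymbol a_j$, which must be the mean of $\nu_j$ on $H(\boldsymbol a_j)$. Consequently $\|\boldsymbol a_j\|^2\nu_j(H(\boldsymbol a_j))=\psi_{\nu_j}(\boldsymbol a_j)=1$.

At scale $j$, all other centers tend to zero or infinity. Every point of $H(\boldsymbol a_j)$ thus eventually lies in the cell of $\eta^j\boldsymbol m^{(j)}$. Fatou's lemma gives $\liminf\alpha_j\|\boldsymbol m^{(j)}\|^2\ge1$, and hence $\liminf\beta_j\ge1/T$.

The sequence was arbitrary. So for small $\eta$, all optimal sets have the prescribed shapes, with shares at least $1/T-o(1)$. We use this in two ways.

- With no further measures, Eq. (9) gives $T<2.5\sum_j|S_j|$.
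- Given a series with density matrix $\hat\rho_0$, center and scale its window law so that the second-moment matrix is $\hat\rho_0$. Use $R$ further measures, each equal to half of this law. They satisfy $\max\psi\le\frac12\operatorname{tr}\hat\rho_0=\frac12$. The second-moment matrix of $\mu_\eta$ is then $(R/2)\hat\rho_0$ plus a fixed matrix. For large $R$ and then small $\eta$, its density matrix is as close to $\hat\rho_0$ as we wish.

Passing to finite series as in Section 3.3, we obtain the following.

**Theorem 3** *Let $\boldsymbol v_1,\dots,\boldsymbol v_{k-1}$ be arbitrary unit vectors, with $\boldsymbol v_j\in W_{S_j}$, and let $\epsilon>0$. There is a series such that every optimal clustering satisfies, after relabeling,*

$$\|\boldsymbol u^{(j)}-\boldsymbol v_j\|<\epsilon\qquad(j=1,\dots,k-1).$$

*Either one of the following can be required in addition.*

*(a) Each of these $k-1$ centers has share greater than $0.4/\sum_i|S_i|$.*

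*(b) The density matrix is within $\epsilon$ of that of any given nonconstant series.*

By Observation 1, the number $k-1$ cannot be raised to $k$.

### 6.3 The largest share of a given shape

Let $\boldsymbol v$ be a unit vector and $0<\epsilon<\frac12$. If a shape $\boldsymbol u$ is within $\epsilon$ of $\boldsymbol v$, then $N_{2\epsilon}(\boldsymbol v)\le N_\epsilon(\boldsymbol u)$, so Theorem 1 bounds its share from above.

Conversely, project $\boldsymbol v$ onto a space $W_S$ realizing $N_{\epsilon/2}(\boldsymbol v)$, and normalize. The result $\boldsymbol v_1$ is within $\epsilon/\sqrt2$ of $\boldsymbol v$. Apply Theorem 3(a), with accuracy $\epsilon/4$, to $\boldsymbol v_1$ and $k-2$ flat shapes. Each flat shape uses one harmonic. This gives our main theorem.

**Theorem 4** *Let $w,k\ge2$, let $\boldsymbol v\in\mathbb R^w$ be a unit vector, and let $0<\epsilon<\frac12$.*

*(a) In every clustering of every nonconstant series, a center with shape within $\epsilon$ of $\boldsymbol v$ has share at most*

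$$\frac{15}{\epsilon^2N_{2\epsilon}(\boldsymbol v)} .$$

*(b) There is a series for which every optimal clustering has a center with shape within $\epsilon$ of $\boldsymbol v$ and share greater than*

$$\frac{0.4}{N_{\epsilon/2}(\boldsymbol v)+k-2}.$$

## 7 Examples

### 7.1 Cylinder, Bell and Funnel

In the standard experiment [6, 8], a series made of Cylinder, Bell and Funnel patterns yields sinusoidal centers. Theorem 3(b) reverses it. Take $k=4$, prescribe these three shapes, and let the given series be a pure sine wave of wavelength $w$. We obtain a series whose density matrix has more than 99% of its trace on the harmonics $q=\pm1$. Nevertheless, three of its four optimal centers have the Cylinder, Bell and Funnel shapes, as accurately as we wish.

The passage from eigenvectors to $k$-means centers in [6] therefore needs a hypothesis beyond $\hat\rho$ when $w<n$.

### 7.2 A melody whose centers are its chord

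A non-sinusoidal optimum can beat each single harmonic frequency by a margin independent of $w$. Let $\boldsymbol v=\sum_{q\in Q}\boldsymbol v_q$ be a unit vector, with nonzero $\boldsymbol v_q\in W_{\{q,-q\}}$ and $0<q<w/2$. Put $N=2|Q|$.

Choose $q$ with probability $\|\boldsymbol v_q\|^2$. Then choose $\boldsymbol y$ uniformly on the circle of radius $\sqrt2/\|\boldsymbol v_q\|$ in $W_{\{q,-q\}}$. The distribution of $\boldsymbol y$ is the window law of the word $(\boldsymbol y,\boldsymbol y)$. It describes pure tones played one after another, and has $V=N$.

Let a cluster contain a fraction $a_q$ of circle $q$, so that its weight is $\alpha=\sum_q\|\boldsymbol v_q\|^2a_q$. Among subsets of a circle with given measure, an arc has the longest first moment. Hence Eq. (1) is at most

$$\frac2{\pi^2}\,\frac{\sum_q\|\boldsymbol v_q\|^2\sin^2(\pi a_q)}{\alpha(1-\alpha)}\le\frac8{\pi^2},\tag{12}$$

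by $\sin^2(\pi a)\le4a(1-a)$ and Jensen's inequality. The cluster $\{\langle v|y\rangle>0\}$ gives equality. The centers $\pm(2\sqrt2/\pi)\boldsymbol v$ are thus optimal, and together they explain a fraction $8/(\pi^2N)$ of the variance.

Suppose instead that the two centers differ by a vector in a single $W_{\{q,-q\}}$. Then one cluster is an arc of circle $q$ with $a_q\le\frac12$. The left side of Eq. (12) is at most $0.462/(1-\|\boldsymbol v_q\|^2/2)$. If no tone carries more than half the energy of $\boldsymbol v$, this is below $0.62$, against the optimum $8/\pi^2\approx0.81$.

The phases of the $\boldsymbol v_q$ are still tied. For generic $\boldsymbol v$, mix in a small proportion of Gaussian white noise of variance $4/\pi$, for which the same pair is optimal. Lemma 1(a) then fixes the phases, while changing the numbers above arbitrarily little.

### 7.3 Dependence on $k$

The factor $k-1$ in Theorem 1 is needed. For large enough $w$, take $k-1$ disjoint sets $S_j$ of equal size, with $2N$ harmonics in total. Let each $\boldsymbol v_j$ spread its energy evenly over $S_j$. Any set $S$ of at most $N$ harmonics leaves $\sum_j\|\Pi_S^\perp\boldsymbol v_j\|^2\ge(k-1)/2$. For the series of Theorem 3(a), the sum in Theorem 1 is then at least $(0.1-o(1))(k-1)/N$ as $\epsilon\to0$.

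## 8 Concluding Remarks

The sliding window excludes no shape from being an optimal center. It does limit the variance that a shape can explain, to about the reciprocal of the number of harmonics the shape needs. Thus every center that explains a substantial part of the variance is close to a sum of a bounded number of sine waves, however long the window. In this form, the artifact proposed in [6] holds for all data and for all methods that report cluster means. Theorem 4 shows that, apart from constants, nothing stronger can be said about the shape of a center from its share alone. A single sine wave can be deduced only under further assumptions.

The constructions are existence results about global optima. They give no bound on the length of the series, and they do not say what Lloyd's iteration finds from a random start. The series of Theorem 3 have widely varying local amplitudes. Two problems remain open: an exact description of the attainable tuples for $k\ge3$, and the corresponding theory for individually normalized subsequences.
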